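# Partitioning After Measuring: An Optimal Histogram Guarantee for Range Queries Under Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much accuracy a private algorithm for range queries must lose by not knowing the best partition of the domain. We give a polynomial-time $\epsilon$-differentially private algorithm whose root mean squared error, on every workload and database and for every $k$, exceeds that of the best non-private $k$-bucket histogram by $O(\log^{3/2}(2k)/\epsilon)$. The excess is independent of the sizes of the domain, the workload and the database. Its order is optimal even for algorithms that are told the partition. The algorithm learns just one integer from the data before choosing its measurements. We also characterize the rates that Laplace matrix mechanisms, with arbitrary post-processing, can achieve without that integer.

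## 1 Introduction

We study the release of a batch of range queries, called the workload, under $\epsilon$-differential privacy [2]. On a domain of size $n$, hierarchical mechanisms have root mean squared error $O(\log^{3/2}n/\epsilon)$ [3, 4, 5], which is now known to be optimal in the worst case [6]. Further asymptotic gains on general workloads must come from structure in the data.

The DAWA algorithm of Li, Hay, Miklau and Wang [1] exploits one common structure: many databases are close to histograms with few buckets. DAWA spends part of its budget on finding a partition and the rest on measuring the buckets. Its evidence of end-to-end accuracy is experimental, and its partition ignores the workload. Its authors leave workload-aware partitioning to future work.

We ask what the partition really costs. An algorithm that is handed a good partition with $k$ buckets can build a hierarchy on them and pay $O(\log^{3/2}(2k)/\epsilon)$ beyond the approximation error. Without that help there are $\binom{n-1}{k-1}$ candidates, and private selection normally costs the logarithm of the number of candidates. One therefore expects a price that grows with $n$. We show that there is no such price.

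**Contributions.** First, we compete with the histogram that is best for the given data and workload. Let $\mathrm{OPT}_k(x)$ be the least root mean squared error, on the workload, of any $k$-bucket histogram chosen with full knowledge of the database $x$.

**Theorem 1.** *There are an absolute constant $C$ and a polynomial-time $\epsilon$-differentially private algorithm whose error, on every range workload and every database $x$, is at most*
$$\min_{1\le k\le n}\Big\{\mathrm{OPT}_k(x)+\frac{C\log^{3/2}(2k)}{\epsilon}\Big\}.$$

Second, we find what is lost when Laplace measurements must be chosen without looking at the data. An integral test (Theorem 3) shows that excess error of order $\log^{3/2}k\,(\log\log k)^{1+\eta}/\epsilon$ is then achievable for all $k$ when $\eta>0$, and is not when $\eta=0$. Third, we extend Theorem 1 to rectangle queries and to average absolute error.

### Algorithm Overview

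**Step 1: Private choice of size.** Half of the budget selects a number of buckets $k$. No bucket boundary is selected.

**Step 2: Private measurement.** The other half measures a hierarchy built on the endpoints of the workload queries. The top $O(\log 2k)$ levels get equal budgets, and deeper levels get decreasing ones.

**Step 3: Projection.** The noisy answers are projected onto the answers of $k$-bucket histograms, or onto a tractable superset. The deep levels are noisy, but their noise is nearly orthogonal to all these answer vectors at once, so the projection removes it.

**Example 1.** Let $x$ have one record in each cell and $n$ more in one unknown cell. Then $\mathrm{OPT}_3(x)=0$, so the error is $O(1/\epsilon)$ on every workload. Earlier bounds in terms of the domain size or the number of records [3, 10, 11] are at least logarithmic in $n$ here.

Sec. 2 fixes notation. Sec. 3 analyzes the measurements, and Sec. 4 proves Theorem 1. Sec. 5 treats optimality, and Sec. 6 gives the extensions. Related work is in Sec. 7, and deferred proofs are in the appendix.

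## 2 Background

### 2.1 Databases and Queries

A database is a vector $x\in\mathbb Z_{\ge0}^n$. A workload $W$ is a list of $m$ intervals $q=(a_q,b_q]$ with $0\le a_q<b_q\le n$, and repetitions are allowed. We write $x(I)=\sum_{i\in I}x_i$, and $Wx\in\mathbb R^m$ for the vector of answers. Norms on answer vectors are normalized:
$$\langle v,w\rangle=\frac1m\sum_q v(q)w(q),\qquad \|v\|_p^p=\frac1m\sum_q|v(q)|^p,\qquad \|v\|=\|v\|_2 .$$
The *error* of a random estimate $\hat v$ is $(\mathbb E\|\hat v-Wx\|^2)^{1/2}$. It bounds the expected average absolute error used in [1].

Let $\mathcal H_k$ be the set of real vectors that are constant on each bucket of some partition of $[1,n]$ into at most $k$ intervals. Define
$$\mathrm{OPT}_k(x)=\min_{h\in\mathcal H_k}\|Wh-Wx\|.$$
This is at most the error of the noiseless uniform expansion of any $k$-bucket partition. Logarithms are to base 2. Running times count real operations and random draws.

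### 2.2 Private Mechanisms

Two databases are neighbors if they differ by one in a single coordinate. An algorithm is $\epsilon$-differentially private if passing to a neighbor changes the probability of any output event by a factor of at most $e^\epsilon$. We use three standard facts.

- Adding independent Laplace noise of scale $1/\epsilon$ to the counts of disjoint sets is $\epsilon$-differentially private [2].
- Suppose each score $S_\lambda(x)$ changes by at most $\Delta$ between neighbors, and the weights $\pi_\lambda$ are public. Then sampling $\lambda$ with probability proportional to $\pi_\lambda e^{-\epsilon S_\lambda(x)/(2\Delta)}$ is $\epsilon$-differentially private [9].
- Budgets add under adaptive composition, and post-processing is free.

A *matrix mechanism* [8] releases $Ax+Z$. The strategy $A$ does not depend on $x$, and the absolute values in each of its columns sum to at most 1. The entries of $Z$ are independent Laplace variables of scale $1/\epsilon$.

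## 3 Private Measurement

This section describes Step 2 for arbitrary level budgets $\epsilon_1,\epsilon_2,\ldots>0$.

### 3.1 A hierarchy on the workload

Sort the $2m$ query endpoints, with multiplicity, as $p_0\le\dots\le p_{2m-1}$. The endpoints of $q$ receive ranks $r_q<r_q'$, and no rank is used twice. Let $M=2^J$ be the least power of two with $M\ge2m$, so $M<4m$. Put $p_r=n$ for $2m\le r\le M$.

The *level-$l$ blocks* are the $2^l$ equal dyadic parts of $\{0,\dots,M-1\}$. A block $u=\{r,\dots,r'-1\}$ represents the possibly empty interval $I(u)=(p_r,p_{r'}]$. For a left child $u$ with sibling $u^+$, define
$$\varphi_u(q)=\mathbf 1[r'_q\in u^+]-\mathbf 1[r_q\in u^+].$$
The set $\{0,\dots,r-1\}$ is the disjoint union of the left children $u$ with $r\in u^+$. Hence
$$\mathbf 1_q=\sum_u\varphi_u(q)\,\mathbf 1_{I(u)}.\tag{1}$$

For each left child $u$ at level $l\in[1,J]$, we measure $x(I(u))+Z_u$, where $Z_u$ is Laplace with scale $1/\epsilon_l$. The intervals at one level are disjoint, so this is $(\sum_l\epsilon_l)$-differentially private. By (1), the measurements yield
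$$z=Wx+\xi,\qquad \xi=\sum_{l=1}^J\xi_l,\qquad \xi_l=\sum_{u\text{ at level }l}Z_u\varphi_u .$$
We set $\xi_l=0$ for $l>J$.

**Lemma 1.** *For every $q$, we have $\mathbb E\,\xi_l(q)^2\le4/\epsilon_l^2$ and $\mathbb E\,\xi_l(q)^4\le72/\epsilon_l^4$. If $P$ is the orthogonal projection onto a fixed subspace of dimension $D$, then $\mathbb E\|P\xi_l\|^2\le16\cdot2^{-l}D/\epsilon_l^2$.*

*Proof.* Each query lies in the supports of at most two level-$l$ vectors $\varphi_u$. A Laplace variable of scale 1 has second moment 2 and fourth moment 24, which gives the first two bounds.

Each support contains at most $M2^{-l}\le4m2^{-l}$ queries. For a unit vector $g$, Cauchy–Schwarz gives
$$\sum_{u\text{ at level }l}\langle\varphi_u,g\rangle^2\le4\cdot2^{-l}\sum_u\frac1m\sum_{q\in\operatorname{supp}\varphi_u}g(q)^2\le8\cdot2^{-l}.\tag{2}$$
Thus $\mathbb E\langle\xi_l,g\rangle^2\le16\cdot2^{-l}/\epsilon_l^2$. Sum over an orthonormal basis of the subspace. ∎

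### 3.2 Roughness of an answer vector

Two queries belong to the same *level-$s$ group* if their left ranks share a level-$s$ block and their right ranks do too. There are at most $4^s$ groups. A group is *smooth* for $v\in\mathbb R^m$ if, on that group, $v(q)$ is an affine function of $(a_q,b_q)$. Otherwise it is *rough*. The vectors for which every level-$s$ group is smooth form a subspace $V_s$ of dimension at most $3\cdot4^s$.

**Definition 1 (Roughness).** Let $\rho_s(v)$ be the fraction of queries that lie in rough level-$s$ groups. Define
$$R(v)=\sum_{s=0}^J2^{\lfloor s/2\rfloor}\rho_s(v),\qquad \mathcal C_k=\{v:R(v)\le12k\}.$$

Roughness is unchanged by nonzero scaling, and $R(v-w)\le R(v)+R(w)$.

**Lemma 2.** $W\mathcal H_k\subseteq\mathcal C_k$.

*Proof.* For $h\in\mathcal H_k$, the prefix sums $F(t)=h((0,t])$ are piecewise linear with fewer than $k$ knots, and $(Wh)(q)=F(b_q)-F(a_q)$. Call a block *cut* if a knot lies strictly between the smallest and largest endpoints ranked in it. Each knot cuts at most one block per level, and a group whose two blocks are uncut is smooth. So at most $kM2^{-s}$ queries lie in rough level-$s$ groups, and $\rho_s(Wh)\le4k2^{-s}$. Finally, $\sum_{s\ge0}2^{\lfloor s/2\rfloor-s}=3$. ∎

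The next lemma is the core of the analysis. Its bound involves neither $n$ nor $m$.

**Lemma 3.** *Let $K\ge1$, let $L\ge16\log K$ be an integer, and let $N_K=\sup\{\langle\xi,v\rangle:\|v\|\le1,\ R(v)\le K\}$. Then*
$$(\mathbb EN_K^2)^{1/2}\le2\Big(\sum_{l\le L}\epsilon_l^{-2}\Big)^{1/2}+11\sum_{l>L}\frac{2^{-l/64}}{\epsilon_l}.$$

*Proof.* The levels $l\le L$ contribute at most $\|\sum_{l\le L}\xi_l\|$. Independence and Lemma 1 give the first term.

Fix $l$ with $L<l\le J$, and put $s=\lfloor l/4\rfloor$. Let $v$ satisfy $\|v\|\le1$ and $R(v)\le K$. Write $v=v'+v''$, where $v'$ is its restriction to the smooth level-$s$ groups and $v''$ its restriction to the rough ones. Both have norm at most 1, and $v'\in V_s$. The fraction of queries supporting $v''$ is at most
$$\rho_s(v)\le K2^{-\lfloor l/8\rfloor}\le2\cdot2^{-l/16}.\tag{3}$$
By Hölder's inequality with exponents $4,4,2$,
$$\langle\xi_l,v\rangle\le\|P_{V_s}\xi_l\|+2^{1/4}\,2^{-l/64}\|\xi_l\|_4 .$$
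The right side does not depend on $v$. Since $\dim V_s\le3\cdot2^{l/2}$, Lemma 1 bounds its root mean square by
$$\big(\sqrt{48}\,2^{-l/4}+144^{1/4}\,2^{-l/64}\big)/\epsilon_l\le11\cdot2^{-l/64}/\epsilon_l .$$
Sum over $l$ using Minkowski's inequality. ∎

## 4 Partitioning After Measuring

### 4.1 Projection

Step 3 returns a point $\hat v$ nearest to $z$ in a nonempty closed set $\mathcal C\subseteq\mathcal C_k$. The choice $\mathcal C=W\mathcal H_k$ produces an actual histogram, by exhaustive search. The choice $\mathcal C=\mathcal C_k$ takes polynomial time (Appendix A). Let $L=16\lceil\log(24k)\rceil$.

**Proposition 1.** *The error of $\hat v$ is at most*
$$\operatorname{dist}(Wx,\mathcal C)+4\Big(\sum_{l\le L}\epsilon_l^{-2}\Big)^{1/2}+22\sum_{l>L}\frac{2^{-l/64}}{\epsilon_l}.$$

*Proof.* Let $v^*\in\mathcal C$ be nearest to $Wx$. Put $\alpha=\|v^*-Wx\|$ and $\hat\alpha=\|\hat v-Wx\|$. Expand $\|\hat v-z\|^2\le\|v^*-z\|^2$ and use $R(\hat v-v^*)\le24k$ to get
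$$\hat\alpha^2-\alpha^2\le2\langle\xi,\hat v-v^*\rangle\le2N_{24k}\|\hat v-v^*\|\le2N_{24k}(\hat\alpha+\alpha).$$
Hence $\hat\alpha\le\alpha+2N_{24k}$, and Lemma 3 applies. ∎

**Theorem 2.** *For every $k$, there is an $\epsilon$-differentially private algorithm that outputs a histogram with at most $k$ buckets and has error at most $\mathrm{OPT}_k(x)+O(\log^{3/2}(2k)/\epsilon)$.*

*Proof.* Take $\mathcal C=W\mathcal H_k$ and
$$\epsilon_l=\frac{\epsilon L}{2\max(l,L)^2}.\tag{4}$$
The levels up to $L$ use at most $\epsilon/2$, and so do the remaining levels. In Proposition 1 the second term is $8L^{3/2}/\epsilon$. The third is at most $(44/\epsilon)\sum_l l^22^{-l/64}=O(1/\epsilon)$. ∎

### 4.2 Choosing the number of buckets

Run Steps 2 and 3 with $k=2^\lambda$, $\mathcal C=\mathcal C_k$, and $\epsilon/2$ in place of $\epsilon$ in (4). By the same calculation, for an absolute constant $C_0$ the error is at most
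$$S_\lambda(x)=\operatorname{dist}(Wx,\mathcal C_{2^\lambda})+C_0(\lambda+1)^{3/2}/\epsilon .$$
Step 1 uses this bound as its score.

> **Algorithm 1.**
> 1. Sample $\hat\lambda\in\{0,\dots,\lceil\log n\rceil\}$ with probability proportional to $2^{-\lambda}e^{-\epsilon S_\lambda(x)/4}$. Set $k=2^{\hat\lambda}$.
> 2. Measure $z$ as in Sec. 3.1, using (4) with $\epsilon/2$ in place of $\epsilon$.
> 3. Find $\hat v\in\mathcal C_k$ nearest to $z$. Return a vector $\hat x$ minimizing $\|W\hat x-\hat v\|$.

*Proof of Theorem 1.*

**Accuracy.** The vector $Wx$ lies in the range of $W$, so $W\hat x$ is at least as close to it as $\hat v$ is. The error is therefore at most $(\mathbb ES_{\hat\lambda}^2)^{1/2}$. For every $\lambda$ and $t\ge0$,
$$\Pr[S_{\hat\lambda}\ge S_\lambda+t]\le\frac{2e^{-\epsilon(S_\lambda+t)/4}}{2^{-\lambda}e^{-\epsilon S_\lambda/4}}=2^{\lambda+1}e^{-\epsilon t/4}.$$
So $S_{\hat\lambda}$ is stochastically dominated by $S_\lambda+\frac4\epsilon((\lambda+1)\ln2+E)$, where $E$ is a standard exponential variable. The error is thus at most $S_\lambda+\frac4\epsilon((\lambda+1)\ln2+\sqrt2)$. For any $k\le n$, take $\lambda=\lceil\log k\rceil$. Lemma 2 gives $\operatorname{dist}(Wx,\mathcal C_{2^\lambda})\le\mathrm{OPT}_k(x)$, and $\lambda+1\le2\log(2k)$.

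**Efficiency.** The algorithm computes $O(\log 2n)$ projections by the dynamic program of Appendix A, and solves one linear least-squares problem.

**Privacy.** For neighbors, $\|Wx-Wx'\|\le1$, so each score changes by at most 1. Steps 1 and 2 each use budget $\epsilon/2$, and Step 3 is post-processing. ∎

**Corollary 1.** *If $x$ has $N$ records and $\epsilon\le1$, the error of Algorithm 1 is $O(\log^{3/2}(2+\epsilon N)/\epsilon)$ on every workload.*

*Proof.* Round the prefix sums of $x$ down to multiples of $\lceil1/\epsilon\rceil$. Each answer changes by at most $2/\epsilon$. The resulting vector has at most $\epsilon N$ nonzero entries, hence at most $2\epsilon N+1$ buckets. ∎

## 5 Optimality

### 5.1 Knowing the partition does not improve the rate

Harrison and Leeman [6, Theorem 1] prove the following. If $\epsilon\le1$ and $n'\epsilon$ exceeds an absolute constant, then every $\epsilon$-differentially private algorithm for all prefix sums on $\{0,1\}^{n'}$ has mean squared error $\Omega(\log^3(n'\epsilon)/\epsilon^2)$ on some input.

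**Proposition 2.** *Let $k$ exceed an absolute constant, let $\epsilon\le1$, and let $W$ consist of all prefixes of a domain of size $k$. Then $\mathrm{OPT}_k=0$, attained by a known partition. Yet every $\epsilon$-differentially private algorithm has error $\Omega(\log^{3/2}k/\epsilon)$ on some database.*

*Proof.* Let $g=\lceil1/\epsilon\rceil$. Given a bit vector of length $kg$, run the algorithm on its $k$ consecutive block sums. Answer each prefix by the estimate for the end of its block. This adds at most $g\le2/\epsilon$ to the error, and [6] applies. ∎

*Remark.* Averaging over the workload is essential, by a standard packing argument [4]. Suppose that on each single-spike database $\Delta e_i\in\mathcal H_3$, all prefix errors are below $\Delta/2$ with probability at least $1/2$. These $n$ output events are disjoint. Comparison with the empty database gives $ne^{-\epsilon\Delta}/2\le1$, so $\Delta\ge\ln(n/2)/\epsilon$.

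### 5.2 The value of looking at the data first

Only Step 1 makes our measurements depend on the data. To see what it contributes, let $\psi:\{1,2,\dots\}\to[1,\infty)$ be nondecreasing. Call $\psi$ *achievable by matrix mechanisms* if there is a constant $C$ with the following property. For every $n$, $W$ and $\epsilon\in(0,1]$, there is one strategy $A$ such that, for each $\lambda\ge1$, some post-processing of $Ax+Z$ has error at most
$$\mathrm{OPT}_{2^\lambda}(x)+C\psi(\lambda)/\epsilon\qquad\text{for all }x.$$
The post-processing may be nonlinear and inefficient, and it may depend on $\lambda$.

**Theorem 3.** *The function $\psi$ is achievable by matrix mechanisms if and only if*
$$\sum_{\lambda\ge1}\frac{\sqrt\lambda}{\psi(\lambda)}<\infty .$$

Algorithm 1 attains $\psi(\lambda)=\lambda^{3/2}$, for which the series diverges. So no matrix mechanism matches it, however the measurements are processed. The gap is small, since $\lambda^{3/2}\log^{1+\eta}(2\lambda)$ is achievable for every $\eta>0$. The proof is in Appendix B.1.

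## 6 Extensions

The first extension covers spatial data. On the grid $[1,n]^d$, queries and buckets are axis-parallel boxes, and $\mathrm{OPT}_k$ ranges over all partitions into at most $k$ boxes.

**Theorem 4.** *For fixed $d$, there is a polynomial-time $\epsilon$-differentially private algorithm with error at most $\min_k\{\mathrm{OPT}_k(x)+C_d\log^{3d/2}(2k)/\epsilon\}$ on every workload of boxes.*

The second uses the average absolute error of [1] on both sides of the guarantee. We make no efficiency claim for it.

**Theorem 5.** *In one dimension, there is an $\epsilon$-differentially private algorithm that outputs a histogram $\hat h$ with*
$$\mathbb E\|W\hat h-Wx\|_1\le\min_k\Big\{3\min_{h\in\mathcal H_k}\|Wh-Wx\|_1+C\log^{3/2}(2k)/\epsilon\Big\}.$$

Both proofs are in Appendix B.2.

## 7 Related Work

DAWA [1], StructureFirst [13] and P-HP [14] select a partition and then measure it. The reverse order appears in NoiseFirst [13], which merges noisy cells into buckets. NoiseFirst measures only single cells, so its noise accumulates over long ranges.

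The closest guarantee we know is due to Ghazi et al. [12]. For earth mover's distance in the plane and a given $k$, they achieve any fixed fraction of the best $k$-sparse approximation error, plus $O(\sqrt k/\epsilon)$ in unnormalized counts. Their bound is independent of the grid resolution. They too let the budget decay on deep levels and reconstruct afterwards. Their benchmark consists of point masses under a fixed metric. Ours consists of histograms, which may have full support, under an arbitrary workload.

For $N$ records and fixed $\epsilon$, Dwork, Naor, Reingold and Rothblum [10] use private partitions to obtain maximum error $O(\log n+\log^2N)$. Boedihardjo, Strohmer and Vershynin [11] obtain average error $O(\log^{3/2}(\epsilon N)/\epsilon)$ over all prefixes, a rate that Corollary 1 recovers. Theorem 1 replaces $\epsilon N$ by the number of buckets, which can be arbitrarily smaller. Diakonikolas, Hardt and Schmidt [15] privately fit piecewise linear distribution functions, at a cost that grows with the domain. Feldman et al. [16] give Wasserstein estimators that are instance-optimal up to polylogarithmic factors.

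The tight worst-case lower bounds are due to Harrison and Leeman [6] and, concurrently for maximum error, Bairaktari, Dahl and Larsen [7]. Bhowmik and Hasan [20] prove the $\log^3n$ squared-error bound for linear matrix mechanisms. Like their proof, our Lemma 4 removes the heaviest measurements and sums the tails by a Hardy-type inequality. It differs in accounting for each resolution separately and in allowing nonlinear estimators, through the van Trees argument [21].

Several other tools are borrowed. These are hierarchical measurement [3, 4, 5], unequal level budgets [18], least-squares projection of private answers [17], fitting by pruned dyadic trees [19], and minimum distance estimation [22].

## 8 Conclusion & Future Work

For mean squared error, in the worst case over range workloads, not knowing the partition costs only a constant factor in the additive term. The boundaries can be found after measuring. Learning the number of buckets beforehand saves roughly a factor $\log\log k$ over matrix mechanisms.

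These results are asymptotic. Our constants are large, and we do not claim to outperform DAWA on its benchmarks. On particular workloads, such as unit-length queries, errors below $1/\epsilon$ are possible, and our bounds do not address that regime. The impossibility half of Theorem 3 concerns independent Laplace noise, and it uses $\epsilon=1/n$ to pass from real to integer data. Extending it to arbitrary additive noise, or to integer data at fixed $\epsilon$, remains open.

## Appendix A: Detailed Algorithm Description

We show how to project onto $\mathcal C_k$. The nonempty groups form a tree with at most $m(J+1)$ nodes and at most four children per node. Its leaves are single queries, which are always smooth. Give a level-$s$ group $G$ the integer weight $w(G)=2^{\lfloor s/2\rfloor}|G|$. The total weight is $O(m^{3/2})$.

The parent of a rough group is rough. So the rough groups of $v$ form an ancestor-closed set of internal nodes, of weight $mR(v)$. Conversely, let $T$ be any ancestor-closed set of internal nodes. If $v$ is affine on each topmost group outside $T$, then all its rough groups lie in $T$. Thus $\mathcal C_k$ is a finite union of subspaces, one for each $T$ of weight at most $12km$. In particular, it is closed.

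Let $\mathrm{res}(G)$ be the residual sum of squares of the best affine fit to the target vector on $G$. The least residual on $G$ using weight at most $\beta$ satisfies
$$f(G,\beta)=\min\Big\{\mathrm{res}(G),\ \min_{\sum_i\beta_i\le\beta-w(G)}\sum_i f(G_i,\beta_i)\Big\}.$$
Here the $G_i$ are the children of $G$ and the $\beta_i$ are nonnegative integers. The second option is absent at leaves and when $\beta<w(G)$. Only $O(m^{3/2})$ values of $\beta$ matter. The table, and a nearest point, can therefore be computed in time polynomial in $m$.

## Appendix B: Proofs

### B.1 Proofs in Section 5

Let $n$ be a power of two, and let $W$ consist of all $n$ prefixes. Let $U_j\subseteq\mathbb R^n$ be the vectors that are constant on each of $2^j$ equal consecutive cells. Here $|\cdot|$ denotes the unnormalized Euclidean norm.

**Lemma 4.** *For every strategy $A$ there are numbers $c_2,c_3,\ldots\ge0$ with $\sum_jc_j\le14$ such that the following holds. For every $\epsilon>0$, every $2\le\lambda<\log n$ and every estimator $\hat v$,*
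$$\sup_{h\in U_\lambda,\ h\ge0}\mathbb E\|\hat v(Ah+Z)-Wh\|^2\ge\frac1{256\,\epsilon^2}\sum_{j=2}^{\lambda}c_j^{-2}.$$

*Proof.* Let $s_r=\frac1n\sum_i|A_{ri}|$. Order the rows so that $s_1\ge s_2\ge\cdots$, padding with zeros. Then $\sum_rs_r\le1$. Define
$$c_j^2=2^j\sum_{r>2^{j-2}}s_r^2 .$$

*The sum of the $c_j$.* Put $\mu_0=s_1$ and $\mu_i=\sum_{2^{i-1}<r\le2^i}s_r$ for $i\ge1$. For $r>2^i$ we have $s_r\le2^{1-i}\mu_i$, so $\sum_{2^i<r\le2^{i+1}}s_r^2\le2^{2-i}\mu_i^2$. Therefore $c_j\le2\sum_{i\ge j-2}2^{(j-i)/2}\mu_i$. Summing over $j$ gives $\sum_jc_j\le4/(1-2^{-1/2})<14$.

*Poorly measured directions.* Fix $j\in[2,\lambda]$ and let $D=2^j$. Describe $\delta\in U_j$ by its vector of cell totals $\theta\in\mathbb R^D$. Then $A\delta=\bar A\theta$, where $\bar A_{ri}$ is the mean of row $r$ on cell $i$.

Since $\sum_i|\bar A_{ri}|\le Ds_r$, the rows $r>D/4$ of $\bar A$ form a matrix of squared Frobenius norm at most $Dc_j^2$. At most $D/4$ of its singular values exceed $2c_j$. Require $\theta$ to be orthogonal to the corresponding right singular vectors and to the first $D/4$ rows of $\bar A$. This leaves a subspace of dimension at least $D/2$ on which $|A\delta|^2\le4c_j^2|\theta|^2$.

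On cell $i$, the prefix sums of $\delta$ form an arithmetic progression with $b=n/D\ge2$ terms and step $\theta_i/b$. Its variance is $\theta_i^2(b^2-1)/(12b^2)\ge\theta_i^2/16$. Hence $\|W\delta\|^2\ge|\theta|^2/(16D)$. On the subspace, this gives
$$|A\delta|^2\le64Dc_j^2\,\|W\delta\|^2.\tag{5}$$

*The estimation bound.* Assume the supremum is finite. By convexity we may take $\hat v$ deterministic. Draw $h$ from a density $\pi$ on $U_\lambda$ that is the square of a smooth function with compact support in the positive cone. Fix $\gamma>0$. Since $W$ is injective, dilating $\pi$ ensures that $\mathbb E(\partial_\delta\ln\pi(h))^2\le\gamma\|W\delta\|^2$ for all $\delta\in U_\lambda$.

The joint log-density of $h$ and the observation has derivative
$$\Gamma_\delta=\partial_\delta\ln\pi(h)+\epsilon\sum_r(A\delta)_r\operatorname{sgn}Z_r$$
when $h$ moves in direction $\delta$. By independence, $\mathbb E\Gamma_\delta^2\le\gamma\|W\delta\|^2+\epsilon^2|A\delta|^2$.

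Let $\zeta=\hat v-Wh$ and $w=W\delta$. Integration by parts in $h$, with the observation fixed, gives $\mathbb E[\langle w,\zeta\rangle\Gamma_\delta]=\|w\|^2$. By Cauchy–Schwarz and (5),
$$\mathbb E\langle w,\zeta\rangle^2\ge\frac{\|w\|^2}{64D\epsilon^2c_j^2+\gamma}$$
for all $w$ in a subspace of dimension at least $D/2$.

Let $\tau_1\ge\tau_2\ge\cdots$ be the eigenvalues of the form $w\mapsto\mathbb E\langle w,\zeta\rangle^2$. Their sum is $\mathbb E\|\zeta\|^2$. By the Courant–Fischer theorem, each of the $D/4$ eigenvalues with index in $(D/4,D/2]$ is at least $1/(64D\epsilon^2c_j^2+\gamma)$. These index ranges are disjoint for different $j$. Sum over $j$ and let $\gamma\to0$. ∎

*Proof of Theorem 3.* Since $\psi$ is nondecreasing, the series converges if and only if
$$\sum_{i\ge0}\frac{2^{3i/2}}{\psi(2^i)}<\infty.\tag{6}$$

*Sufficiency.* Define
$$\beta_l=l^{-2}+\sum_{i\ge0:\ l\le192\cdot2^i}\frac{2^{i/2}}{\psi(2^i)}.$$
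By (6), $B=\sum_l\beta_l$ is finite. Use the hierarchy of Sec. 3.1 with $\epsilon_l=\epsilon\beta_l/B$. This is a matrix mechanism with rows $(\beta_l/B)\mathbf 1_{I(u)}$.

Let $k=2^\lambda$ with $2^i\le\lambda<2^{i+1}$. Then $L=16(\lambda+5)\le192\cdot2^i$, so
$$\sum_{l\le L}\beta_l^{-2}\le192\,\psi(2^i)^2\le192\,\psi(\lambda)^2.$$
Apply Proposition 1 with $\mathcal C=\mathcal C_k$. Its second term is $O(B\psi(\lambda)/\epsilon)$. Its third is $O(B/\epsilon)$, because $\beta_l\ge l^{-2}$.

*Necessity.* Suppose $\psi$ is achievable. Take the prefix workload with $n$ a power of two and $\epsilon=1/n$, and let $A$ be the strategy.

For a real $h\ge0$ in $U_\lambda$, let $x=\lfloor h\rfloor$ entrywise. Then $\sum_i|h_i-x_i|\le1/\epsilon$. So $\mathrm{OPT}_{2^\lambda}(x)\le\|Wx-Wh\|\le1/\epsilon$, and the density of $Ah+Z$ is at most $e$ times that of $Ax+Z$. The estimator for $\lambda$ therefore satisfies
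$$\mathbb E\|\hat v(Ah+Z)-Wh\|^2\le e\,(2+C\psi(\lambda))^2/\epsilon^2 .$$

Take $\lambda=2^i$ with $2\le\lambda<\log n$, and put $B_i=\sum_{\lambda/2<j\le\lambda}c_j$. By convexity, $\sum_{\lambda/2<j\le\lambda}c_j^{-2}\ge(\lambda/2)^3/B_i^2$. Lemma 4 and $\psi\ge1$ now give
$$2^{3i/2}/\psi(2^i)\le C'B_i,$$
where $C'$ depends only on $C$. Since $\sum_iB_i\le14$ and $n$ is arbitrary, (6) follows. ∎

### B.2 Proofs in Section 6

*Proof of Theorem 4.* Build the hierarchy of Sec. 3.1 on each axis, and let $L=16d\lceil\log(48dk)\rceil$. For each $\mathbf l\in[1,J]^d$, put $l=\max_il_i$. Measure all products of left children at levels $\mathbf l$ with budget
$$\epsilon_{\mathbf l}=\frac{\epsilon L}{(d+1)\max(l,L)^{d+1}}.$$
At most $L^d$ level vectors have maximum at most $L$, and at most $dl^{d-1}$ have maximum exactly $l$. So the budgets sum to at most $\epsilon$.

Multiplying (1) over the axes reconstructs the answers, with $\varphi_u=\prod_i\varphi_{u_i}$. At level $\mathbf l$, each such vector is supported on at most $4m2^{-l}$ queries, and each query lies in at most $2^d$ supports. Hence Lemma 1 holds with constants depending on $d$.

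Group the queries by the level-$s$ blocks of all $2d$ endpoints. Call a group smooth for $v$ if, on it, $v$ lies in the span of the products $\prod_if_i$ with $f_i\in\{1,a_{q,i},b_{q,i}\}$. Then $\dim V_s\le3^d4^{ds}$. A histogram with $k$ boxes has at most $2k$ knots per axis. As in Lemma 2, $\rho_s(Wh)\le8dk2^{-s}$ and $R(Wh)\le24dk$. Define $\mathcal C_k$ with this threshold.

In the proof of Lemma 3, take $K=48dk$ and $s=\lfloor l/(4d)\rfloor$. For $l>L$ we get $\dim V_s\le3^d2^{l/2}$ and $\rho_s(v)\le2\cdot2^{-l/(16d)}$. Level $\mathbf l$ then contributes $O_d(2^{-l/(64d)}/\epsilon_{\mathbf l})$, and these terms sum to $O_d(1/\epsilon)$. The other levels, at most $L^d$ of them, have total variance $O_d(L^{3d}/\epsilon^2)$ per query. The arguments of Sec. 4 and Appendix A now apply, with at most $4^d$ children per group. ∎

*Proof of Theorem 5.* First fix $k$ and measure with the budgets (4). Let $\mathcal G=\{\operatorname{sgn}(v-v'):v,v'\in W\mathcal H_k\}$, where $\operatorname{sgn}0=1$. Define $\|w\|_{\mathcal G}=\max_{g\in\mathcal G}|\langle w,g\rangle|$. Then $\|w\|_{\mathcal G}\le\|w\|_1$, with equality for differences of elements of $W\mathcal H_k$.

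Let $\hat v\in W\mathcal H_k$ minimize $\|\hat v-z\|_{\mathcal G}$. Every $v^*\in W\mathcal H_k$ satisfies $\|\hat v-v^*\|_1\le2\|z-v^*\|_{\mathcal G}$. Hence
$$\|\hat v-Wx\|_1\le3\|v^*-Wx\|_1+2\|\xi\|_{\mathcal G}.$$

The levels $l\le L$ contribute $O(L^{3/2}/\epsilon)$ to $\mathbb E\|\xi\|_{\mathcal G}$. For $l>L$, let $s=\lfloor l/4\rfloor$. By (3), each $g\in\mathcal G$ agrees with $\operatorname{sgn}w$, for some $w\in V_s$, outside a fraction $2\cdot2^{-l/16}$ of the queries. So
$$\|\xi_l\|_{\mathcal G}\le\sup_{w\in V_s}|\langle\xi_l,\operatorname{sgn}w\rangle|+2\sqrt2\,2^{-l/32}\|\xi_l\|.$$

We use two standard facts. The signs of a $D$-dimensional function space have VC dimension at most $D$ [23]. Next, suppose a centered linear process is sub-Gaussian with parameter $\sigma\|g\|$ at every $g$. Then its expected maximum absolute value over a class of signs of VC dimension at most $D$ is $O(\sigma\sqrt D)$. This is Dudley's entropy integral combined with the VC covering bound [24, Ch. 8].

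Condition on the magnitudes $|Z_u|$. By (2) and Hoeffding's inequality, $\langle\xi_l,g\rangle$ is such a process with $\sigma=\sqrt{8\cdot2^{-l}}\max_u|Z_u|$. Since $\mathbb E\max_u|Z_u|\le l/\epsilon_l$, we obtain
$$\mathbb E\|\xi_l\|_{\mathcal G}=O\big((l2^{-l/4}+2^{-l/32})/\epsilon_l\big).$$
These terms sum to $O(1/\epsilon)$, which proves the bound for fixed $k$.

Finally, use this bound, with $k=2^\lambda$ and budget $\epsilon/2$, as the score $S_\lambda$. It changes by at most 3 between neighbors. Sampling $\lambda$ with weight $2^{-\lambda}e^{-\epsilon S_\lambda/12}$ uses the other $\epsilon/2$. The tail bound of Sec. 4.2, with 12 in place of 4, completes the proof. ∎
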